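# Mapping Independence for Symbolic Sequences: Sharp Limits and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The correlation function and Fourier spectrum of a symbolic sequence depend on the numbers assigned to its symbols. Mapping equivalence theory asks when two mappings agree on all sequences. We ask whether there is a sequence on which all nonconstant mappings agree. We consider sequences in which each of $q$ symbols occurs, and use the cyclic correlation function over all lags. For $q\ge4$, every such sequence admits two scalar mappings whose correlation functions have correlation coefficient at most $(q-1)/(2q-4)$. This constant is the best possible and equals $3/4$ for DNA. The same sharp bound holds for the mean-removed power spectrum. For $q=3$, a sequence of length $N$ on which all mappings give perfectly correlated results exists if and only if $N$ has a prime factor congruent to $3$ modulo $4$. In contrast, for every $q\ge3$ there are sequences whose correlation function has the same peaks and valleys under all nonconstant mappings.

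# I. Introduction

Genomes, proteins and texts are strings of symbols. Before a correlation function or a Fourier transform can be computed, the symbols must be replaced by numbers. The result then reflects both the data and this choice.

Several authors have determined when different choices give the same result. Coward [1] related the indicator and simplex methods of Fourier analysis. Wang and Schonfeld [2] developed a general framework. They call two mappings *strongly equivalent* if the outputs are perfectly correlated, and *weakly equivalent* if local extrema are preserved, and they emphasize the role of scaled rotations. Rushdi, Tuqan and Strohmer [3] studied when the sliding-window DNA spectrum is unchanged by a change of mapping. Wang, Dang and Yin [4] compared the spectra of row-orthogonal representations. These results place conditions on the mappings and hold for arbitrary data.

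Other work keeps the data fixed. The spectral envelope of Stoffer, Tyler and McDougall [5] treats the spectrum as a quadratic form in the mapping and optimizes it at each frequency. In sequence design, Katz and Moore [6] determined the equality cases of the Pursley–Sarwate inequality, which compares the aperiodic autocorrelations of two given signals. Katz, Rahman and Ward [7] studied signals with identical autocorrelations.

These works leave a basic question unanswered. Can the data itself make the choice of mapping irrelevant? With two symbols it always does, since any two nonconstant scalar mappings are affinely related. With more symbols, the experiments in [2] show disagreement on particular genes, but this does not exclude better-behaved sequences. We know of no earlier bound on the agreement that a sequence can achieve.

In this paper, we answer the question for both notions of equivalence. In Section II, we find the best possible bound on the worst correlation between two mappings, and determine the lengths at which three symbols allow perfect agreement. In Section III, we show that the extrema of the correlation function can be independent of the mapping for any alphabet, whereas for $q\ge4$ those of the spectrum cannot. Section IV gives consequences for genomic signal processing, and Section V concludes.

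# II. Strong Mapping Independence for Symbolic Sequences

Let $|\mathcal A|=q\ge3$ and let $a=\{a_t\}_{t=0}^{N-1}$ be a sequence over $\mathcal A$, with indices taken modulo $N$. We call $a$ *full* if every symbol occurs in it. For a mapping $f:\mathcal A\to\mathbb R^d$, define

$$r_l(f)=\frac1N\sum_t f(a_t)^Tf(a_{t-l}),\qquad X_f(k)=\sum_t f(a_t)e^{-2\pi \mathrm ikt/N}. \tag{1}$$

The mean-removed power spectrum is $S_k(f)=\|X_f(k)\|^2/N^2$ for $k\ne0$, with $S_0(f)=0$. Its sum over $k$ is the variance $\operatorname{Var}(f)$ of the mapped sequence.

Adding a constant to $f$ leaves $S_k$ unchanged and adds a constant to $r_l$. Nonconstant scalar mappings may therefore be represented by the nonzero elements of

$$V=\Big\{f\in\mathbb R^{\mathcal A}:\sum_{\alpha}f(\alpha)=0\Big\},\qquad m=\dim V=q-1.$$

*Definition 1:* Let $\Phi_l$ be an operator whose parameter $l$ ranges over a finite set. It is *nondegenerate* on $a$ if $\Phi_l(f)$ is nonconstant in $l$ for every nonzero $f\in V$. In that case, following [2], let $\rho_\Phi(f,g)$ be the Pearson correlation coefficient of $\Phi_l(f)$ and $\Phi_l(g)$ over $l$. The *consistency* of $a$ is

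$$\kappa_\Phi(a)=\min_{f,g\in V\setminus\{0\}}\rho_\Phi(f,g). \tag{2}$$

For $r$ and $S$ the parameter ranges over all of $\mathbb Z_N$. After its mean is removed, $r_l(f)$ equals $\sum_kS_k(f)e^{2\pi \mathrm ikl/N}$. Hence both operators are nondegenerate on full sequences, and Parseval's identity gives

$$\rho_r(f,g)=\frac{\sum_kS_k(f)S_k(g)}{\sqrt{\sum_kS_k(f)^2\sum_kS_k(g)^2}}\ge0. \tag{3}$$

Allowing vector-valued mappings does not change a nonnegative consistency $\kappa$. Indeed, their centered outputs are sums $\sum u_i$ and $\sum v_j$ of centered outputs of scalar mappings, and

$$\Big\langle\sum u_i,\sum v_j\Big\rangle\ge\kappa\sum\|u_i\|\sum\|v_j\|\ge\kappa\Big\|\sum u_i\Big\|\,\Big\|\sum v_j\Big\|.$$

Thus $\kappa_r(a)=1$ means that all nonconstant mappings, in all dimensions, are strongly equivalent on $a$.

### *A. A Universal Bound on Consistency*

For scalar $f$, the Fourier coefficient $X_f(k)$ has two real components. So $S_k$ is a positive semidefinite form of rank at most two on $V$. This is the source of the obstruction, and we treat general rank.

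*Definition 2:* An operator has *rank at most $s$* if $\Phi_l(f)=\|L_lx\|^2$ for scalar $f$, where $x$ is the mean-removed mapped sequence and each $L_l$ is a real $s\times N$ matrix.

We will use the standard formula

$$\mathbb E\,(u^TQu)^2=\frac{(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2}{m(m+2)} \tag{4}$$

for symmetric $Q$ and $u$ uniform on the unit sphere of $\mathbb R^m$. Suppose that $Q$ has at most $s$ positive and at most $s$ negative eigenvalues. Applying the Cauchy–Schwarz inequality to the eigenvalues that share the sign of the trace gives $(\operatorname{tr}Q)^2\le s\operatorname{tr}Q^2$. Hence

$$\mathbb E\,(u^TQu)^2\ge\frac{(s+2)(\operatorname{tr}Q)^2}{s\,m(m+2)}. \tag{5}$$

Such estimates are familiar from Welch-type bounds [8]. Averaging alone does not suffice here, because the denominator of a correlation coefficient varies with the mappings. We handle this by a change of coordinates, which is an instance of operator scaling [9], followed by a weighted average.

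*Lemma 1:* Let $m\ge2$ and $s\ge1$. Let $Q_1,\dots,Q_J$ be real symmetric $m\times m$ matrices, each with at most $s$ positive and at most $s$ negative eigenvalues. Put

$$B(u,v)=\sum_j(u^TQ_ju)(v^TQ_jv),$$

and assume that $B(u,u)>0$ for $u\ne0$. Then

$$\gamma:=\min_{u,v\ne0}\frac{B(u,v)}{\sqrt{B(u,u)B(v,v)}}\le\frac{s(m+1)-2}{(s+2)(m-1)}. \tag{6}$$

*Proof:* The right side is positive, so we may assume $0<\gamma\le1$. By compactness, $B(u,v)\ge\beta\|u\|^2\|v\|^2$ for some $\beta>0$. Expanding a positive definite matrix $G$ in its eigenvectors then gives $\sum_j(\operatorname{tr}Q_jG)^2\ge\beta(\operatorname{tr}G)^2$. Consequently,

$$\frac12\sum_j(\operatorname{tr}Q_jG)^2-\log\det G$$

attains a minimum on the open cone of positive definite matrices. At the minimum, $\sum_j(\operatorname{tr}Q_jG)Q_j=G^{-1}$.

Replacing $Q_j$ by $G^{1/2}Q_jG^{1/2}$ changes neither $\gamma$ nor the numbers of positive and negative eigenvalues. We may thus assume

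$$\sum_j(\operatorname{tr}Q_j)Q_j=I. \tag{7}$$

Taking the trace gives $\sum_j(\operatorname{tr}Q_j)^2=m$. By (5), the spherical mean of $B(u,u)$ is at least $(s+2)/(s(m+2))$. Averaging over orthonormal bases, we find one, $e_1,\dots,e_m$, for which the numbers $b_i=B(e_i,e_i)$ satisfy

$$\sigma:=\sum_ib_i\ge\frac{m(s+2)}{s(m+2)}. \tag{8}$$

By (7), $\sum_kB(e_i,e_k)=1$ for every $i$. Multiplying by $b_i$ and summing gives

$$\begin{aligned}
\sigma&=\sum_ib_i^2+\sum_{i\ne k}\frac{b_i+b_k}2B(e_i,e_k)\\
&\ge\sum_ib_i^2+\gamma\sum_{i\ne k}b_ib_k\\
&=(1-\gamma)\sum_ib_i^2+\gamma\sigma^2\ \ge\ \frac{1+(m-1)\gamma}{m}\,\sigma^2.
\end{aligned} \tag{9}$$

The first inequality uses $(b_i+b_k)/2\ge\sqrt{b_ib_k}$ and $B(e_i,e_k)\ge\gamma\sqrt{b_ib_k}$. From (8) and (9), $1+(m-1)\gamma\le s(m+2)/(s+2)$, which is (6). ■

*Theorem 1:* Every full sequence $a$ over $q\ge3$ symbols satisfies

$$\kappa_r(a)\le c_q,\qquad \kappa_S(a)\le c_q,\qquad\text{where } c_q=\frac{q-1}{2(q-2)}. \tag{10}$$

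More generally, if $\Phi$ has rank at most $s$ and is nondegenerate on $a$, then

$$\kappa_\Phi(a)\le\frac{sq-2}{(s+2)(q-2)}. \tag{11}$$

*Proof:* For the correlation function, use (3) and apply Lemma 1 to the forms $S_k$ with $s=2$.

For (11), the covariance of $\Phi_l(f)$ and $\Phi_l(g)$ is a fixed positive multiple of

$$\sum_{l,l'}\big(\Phi_l(f)-\Phi_{l'}(f)\big)\big(\Phi_l(g)-\Phi_{l'}(g)\big).$$

The form $\Phi_l-\Phi_{l'}$ is nonpositive on the kernel of $\Phi_l$ and nonnegative on the kernel of $\Phi_{l'}$. Both kernels have codimension at most $s$, so the form has at most $s$ eigenvalues of each sign. Lemma 1 applies to these differences and gives (11). The spectrum is the case $s=2$. ■

The two mappings in Theorem 1 depend on the sequence. Since one-to-one mappings are dense in $V$, they can be taken one-to-one at an arbitrarily small cost in the bound.

### *B. Sharpness of the Bound*

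The preceding proof never used the fact that the signal takes only $q$ values. Nevertheless, symbolic sequences approach the bound. The construction assigns one frequency to each plane of a Grassmannian cubature formula in the sense of Bachoc and Ehler [10], and then samples the symbols at random.

*Theorem 2:* Fix $q\ge3$. For every sufficiently large $N$ there is a full sequence of length $N$ for which both $\rho_r(f,g)$ and $\rho_S(f,g)$ are

$$c_q+(1-c_q)(f^Tg)^2+O(N^{-1/2}), \tag{12}$$

uniformly over unit vectors $f,g\in V$. In particular, neither bound in (10) can be improved.

*Proof:* Let $\Pi$ be the orthogonal projection onto a uniformly random plane in $V$. For a unit vector $f$, (4) gives $\mathbb E(f^T\Pi f)^2=A$, where $A=8/(m(m+2))$.

For orthonormal $f,h$, put $A'=\mathbb E(f^T\Pi f)(h^T\Pi h)$. Summing over an orthonormal basis containing $f$ gives $A+(m-1)A'=4/m$, so $A'=c_qA$.

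Now write a unit vector as $g=f\cos\theta+h\sin\theta$. The mixed term has mean zero by the reflection $h\mapsto-h$, so

$$\mathbb E(f^T\Pi f)(g^T\Pi g)=A\cos^2\theta+A'\sin^2\theta.$$

By Carathéodory's theorem, $\mathbb E(\Pi\otimes\Pi)$ is a finite convex combination $\sum_{j=1}^J\lambda_j\Pi_j\otimes\Pi_j$, with each $\Pi_j$ a projection onto a plane. Therefore

$$\sum_j\lambda_j(f^T\Pi_jf)(g^T\Pi_jg)=A\big[c_q+(1-c_q)(f^Tg)^2\big]. \tag{13}$$

Let $u_j,v_j$ be an orthonormal basis of the $j$th plane. For $N>2J$, set

$$\mathbf p_t=\frac1q\mathbf 1+2\delta\sum_{j=1}^J\lambda_j^{1/4}\Big(u_j\cos\frac{2\pi jt}N+v_j\sin\frac{2\pi jt}N\Big). \tag{14}$$

These are probability vectors for some $\delta>0$ independent of $N$. Draw the symbols $a_t$ independently from $\mathbf p_t$. With $\mathbf e_\alpha$ denoting the indicator vector of $\alpha$, let

$$\eta_k=\frac1N\sum_t(\mathbf e_{a_t}-\mathbf p_t)e^{-2\pi \mathrm ikt/N}.$$

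The vectors $\mathbf e_{a_t}-\mathbf p_t$ are independent and centered, with squared norm at most $2$. In the expansion of $N^4\,\mathbb E\|\eta_k\|^4$, at most $3N^2$ terms survive, each of modulus at most $4$. Thus $\mathbb E\|\eta_k\|^4\le12/N^2$, and some outcome satisfies

$$N^2\sum_{j=1}^J\|\eta_j\|^4+N\sum_k\|\eta_k\|^4\le12(J+1).$$

For this outcome and every unit $f\in V$,

$$S_{\pm j}(f)=\delta^2\lambda_j^{1/2}f^T\Pi_jf+O(N^{-1/2})\qquad(1\le j\le J),$$

while $S_k(f)\le\|\eta_k\|^2$ at all other frequencies. It follows that $\sum_kS_k(f)S_k(g)$ equals $2\delta^4$ times (13), up to $O(N^{-1/2})$.

For large $N$ this is positive whenever $f=g$, so no symbol is missing. Equation (3) now gives (12) for $\rho_r$. For $\rho_S$, centering subtracts $\operatorname{Var}(f)\operatorname{Var}(g)/N\le1/N$ from the sum, which is absorbed in the error. ■

One might hope that a single well-chosen vector mapping could at least be close to all the others. This also has a sharp limit.

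*Proposition 1:* For every full sequence and every nonconstant $h:\mathcal A\to\mathbb R^d$, some nonzero $f\in V$ satisfies

$$\rho_r(f,h)\le\sqrt{\frac{q+1}{2(q-1)}}. \tag{15}$$

The constant is the best possible.

*Proof:* Let $w$ be the unit vector proportional to $\{S_k(h)\}_k$, and consider the positive semidefinite form $W=\sum_kw_kS_k$ on $V$. If $W$ is singular, a null vector $f$ has $\rho_r(f,h)=0$.

Otherwise choose coordinates in which $W=I$. Then $m=\sum_kw_k\operatorname{tr}S_k$, so $\sum_k(\operatorname{tr}S_k)^2\ge m^2$. By (5), some unit $f$ has $\sum_kS_k(f)^2\ge2m/(m+2)$. Since $\rho_r(f,h)=(\sum_kS_k(f)^2)^{-1/2}$, this proves (15).

For sharpness, use the sequences of Theorem 2 and let the coordinates of $h$ be an orthonormal basis of $V$. By (13), $\rho_r(f,h)^2$ tends uniformly to $(1+(m-1)c_q)/m=(m+2)/(2m)$. ■

### *C. Sequences over Three Symbols*

Since $c_3=1$, Theorem 1 leaves room for perfect consistency over three symbols. Whether it occurs depends on the arithmetic of the length.

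*Theorem 3:* A full sequence of length $N$ over three symbols with $\kappa_r(a)=1$ exists if and only if $N$ has a prime factor $p\equiv3\pmod4$. In any such sequence, the relative frequencies of the symbols are $n_1/p,\ n_2/p,\ n_3/p$ for one such prime $p$, where the $n_i$ are integers whose product is a perfect square.

*Proof of sufficiency:* Let $a_t\in\{0,1,-1\}$ be the Legendre symbol $\chi(t)$ modulo $p$. Every scalar mapping produces a signal $\alpha+\beta\delta_0+\gamma\chi$, where $\delta_0$ is the unit impulse. The quadratic Gauss sum is purely imaginary for $p\equiv3\pmod 4$, so

$$X_f(k)=\beta\pm \mathrm i\gamma\sqrt p\qquad(k\ne0).$$

Every spectrum is thus constant on the nonzero frequencies, and (3) gives $\kappa_r=1$. Repeating the sequence $N/p$ times preserves this property. ■

The remaining assertions are proved in the Appendix.

# III. Weak Mapping Independence for Symbolic Sequences

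We now ask only that the locations of the local maxima and minima be independent of the mapping. The two operators behave differently under this requirement.

### *A. Extrema of the Spectrum*

*Proposition 2:* For $q\ge4$, there is no full sequence whose spectrum has the same local extrema under all nonconstant mappings.

*Proof:* Fix a nonzero $g\in V$. Its spectrum is nonconstant, so it has a global maximum $k$ with a strictly smaller neighbor. Thus $k$ is not a local minimum for $g$. Since $S_k$ has rank at most two and $m\ge3$, some nonzero $f\in V$ has $S_k(f)=0$. For $f$, the point $k$ is a minimum. ■

### *B. Extrema of the Correlation Function*

A single frequency can carry two signals in quadrature without creating a cross term in the correlation function. We therefore look for $m$ functions with a common sign pattern, such that no frequency is used by three of them. Call a real even function on a cyclic group *admissible* if its Fourier coefficients are nonnegative.

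*Lemma 2:* For every $m$ there are an integer $P$ and nowhere zero admissible functions $F_1,\dots,F_m$ on $\mathbb Z_P$ such that:

1) all $F_i$ have the same sign $\epsilon(l)$ at each $l$;
2) at each frequency, at most two have a nonzero Fourier coefficient;
3) all have mean zero.

*Proof:* We first construct three functions satisfying 1) and 2). Let $n\ge37$ be prime, $h=(n-1)/2$ and $\psi(l)=\cos(2\pi hl/n)$. Then $\psi(\pm1)=-\cos(\pi/n)$, and $\psi\ge-\cos(3\pi/n)$ elsewhere. On $\mathbb Z_n$ define

$$\begin{aligned}
E_1&=\cos(2\pi/n)+\psi,\\
E_2&=2-\psi+\big(n/2-8\cos(\pi/n)\big)\delta_0-4(\delta_1+\delta_{-1}),\\
E_3&=n^{-3}+(2-n^{-2})\delta_0-(\delta_1+\delta_{-1}).
\end{aligned} \tag{16}$$

Each is negative at $l=\pm1$ and positive elsewhere. Their unnormalized Fourier transforms are as follows.

- The transform of $E_1$ is positive at $0,\pm h$ and zero elsewhere.
- The transform of $E_2$ is zero at $\pm h$ and at least $n/2-16>0$ elsewhere.
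- The transform of $E_3$ is zero at $0$ and equals $4\sin^2(\pi k/n)-n^{-2}>0$ at $k\ne0$.

All three functions are admissible, and no frequency is used by all three.

We pass to general $m$ by separating each triple in its own coordinate, as in perfect hashing. Choose distinct primes $n_\tau\ge37$, one for each three-element subset $\tau\subseteq\{1,\dots,m\}$. On $\mathbb Z_{n_\tau}$, assign $E_1,E_2,E_3$ to the three members of $\tau$, and $E_1$ to every other index. For one further prime, assign $E_3$ to every index.

Let $P$ be the product of these primes, and let $F_i$ be the product of the functions assigned to $i$. By the Chinese remainder theorem, the Fourier coefficients of $F_i$ are products of those of its factors. Admissibility and 1) follow. The factor belonging to $\tau$ prevents its three members from sharing a frequency, which gives 2). The last factor gives 3). ■

*Theorem 4:* For every $q\ge3$ there are arbitrarily long full sequences such that, at every lag $l$, the difference $r_{l+1}(f)-r_l(f)$ is nonzero and has the same sign for all nonconstant mappings $f:\mathcal A\to\mathbb R^d$ and all $d$. In particular, all these mappings give the same local maxima and minima.

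*Proof:* The correlation function of a vector mapping is the sum of those of its coordinates. It therefore suffices to treat unit vectors $f\in V$.

Take the functions of Lemma 2 and write

$$F_i(l)=\sum_{k=1}^{P-1}b_{ik}\cos\frac{2\pi kl}P,\qquad b_{ik}=b_{i,P-k}\ge0.$$

When two indices use a frequency $k$, give one the phase $\varphi_{ik}=0$ and the other $\varphi_{ik}=\pi/2$. Set all remaining phases to zero. For an orthonormal basis $v_1,\dots,v_m$ of $V$, let

$$\mathbf p_t=\frac1q\mathbf 1+\delta\sum_{i=1}^m v_i\sum_{k=1}^{P-1}\sqrt{2b_{ik}}\cos\Big(\frac{\pi kt}P-\varphi_{ik}\Big), \tag{17}$$

with $\delta>0$ small enough that these are probability vectors. By the choice of phases, the signal $f^T\mathbf p_t$, which has period $2P$, has correlation function

$$R_l(f)=\delta^2\sum_i(f^Tv_i)^2\sum_{k=1}^{P-1}b_{ik}\cos\frac{\pi kl}P. \tag{18}$$

For odd $l$, the terms $k$ and $P-k$ cancel. For $l=2j$, the inner sum is $F_i(j)$. Hence

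$$R_{2j+1}(f)=0,\qquad\epsilon(j)R_{2j}(f)\ge\mu:=\delta^2\min_{i,l}|F_i(l)|>0. \tag{19}$$

Let $N$ be a multiple of $2P$ and draw the symbols $a_t$ independently from $\mathbf p_t$. Then $\mathbb E\,r_l(f)=R_l(f)$ for $l\not\equiv0\pmod N$, and $\mathbb E\,r_0(f)\ge R_0(f)$. Since $\epsilon(0)=1$, (19) also holds with $\mathbb E\,r_l$ in place of $R_l$.

Write $r_l(f)=f^TC_lf$, where $C_l(\alpha,\beta)$ is the fraction of positions $t$ with $(a_t,a_{t-l})=(\alpha,\beta)$. Changing one symbol changes an entry by at most $2/N$. By the bounded differences inequality [11], an entry deviates from its mean by more than $\theta$ with probability at most $2e^{-\theta^2N/2}$.

Take $\theta=\mu/(3q)$. For large $N$, a union bound over the $Nq^2$ entries gives an outcome in which no such deviation occurs. Then $|r_l(f)-\mathbb E\,r_l(f)|\le\mu/3$ for all $l$ and all unit $f$, so

$$\epsilon(j)\big(r_{2j}(f)-r_{2j\pm1}(f)\big)\ge\mu/3. \tag{20}$$

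This fixes the sign of every increment. It also shows that no nonconstant mapping produces a constant signal, so the sequence is full. ■

# IV. Applications and Examples in Genomic Signal Processing

The constants in (10) are $3/4$ for nucleotides, $19/36$ for amino acids and $63/124$ for codons. For full DNA sequences, Proposition 1 shows that no reference mapping, including the four-dimensional indicator mapping, has $\rho_r$ above $\sqrt{5/6}\approx0.913$ with every scalar mapping.

The extremal construction for DNA is explicit. Let $z_1,\dots,z_6$ be unit vectors along the six vertex axes of a regular icosahedron in $V\cong\mathbb R^3$. For unit $f,g$, they satisfy

$$\sum_j(z_j^Tf)^2=2,\qquad\sum_j(z_j^Tf)^2(z_j^Tg)^2=\tfrac25\big(1+2(f^Tg)^2\big).$$

Hence (13) holds with $\Pi_j=I-z_jz_j^T$ and $\lambda_j=1/6$. Six periodic biases in base composition thus suffice to approach $3/4$.

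Theorem 1 also covers statistics used in practice. A windowed periodogram on any finite set of frequencies has rank at most two. So does the sliding-window period-three power used to locate exons, with the window position as parameter. Whenever either statistic is nondegenerate on a DNA sequence, two scalar mappings produce outputs with correlation at most $3/4$. An average of $K$ periodograms has rank at most $2K$. By (11), it cannot have consistency one unless $2K\ge q-1$, which for proteins requires at least ten periodograms.

Agreement among a few standard mappings does not imply high consistency. Let $\alpha$ be a primitive element of $\mathbb F_{4^n}$, with $n\ge2$. Identify the nucleotides with $\mathbb F_4$, and let $a_t$ be the trace of $\alpha^t$ in $\mathbb F_4$. Here $N=4^n-1$ and $a_{t+N/3}=\omega a_t$, where $\omega=\alpha^{N/3}$. Multiplication by $\omega$ cyclically permutes the purine–pyrimidine, strong–weak and amino–keto partitions. The three corresponding $\pm1$ mappings therefore have identical correlation functions. However, the indicator of the symbol $0$ has its spectrum on multiples of three, while a mapping $g\in V$ with $g(0)=0$ has no spectrum there. By (3), $\kappa_r(a)=0$.

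Finally, the bound for the correlation function does not extend to arbitrary short ranges of lags. In a de Bruijn sequence of order $n\ge2$, pairs of symbols are equidistributed at lags $1,\dots,n-1$. All nonconstant mappings are then perfectly correlated on the lags $0,\dots,n-1$.

# V. Conclusion

We determined how far a full symbolic sequence can make its cyclic correlation function and its spectrum independent of the numerical mapping. With three symbols, perfect consistency occurs exactly at lengths with a prime factor congruent to $3$ modulo $4$. With $q\ge4$ symbols, the supremum of the consistency is $(q-1)/(2q-4)$. The peaks and valleys of the correlation function can nevertheless be the same under all nonconstant mappings. We have not determined whether a finite sequence attains the supremum for $q\ge4$, nor classified the individual sequences in Theorem 3.

## APPENDIX

*Proof of Theorem 3, necessity:*

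The argument adapts the divisibility method for character sums introduced for difference sets by Turyn [12]. Step 2 uses the idea behind Ma's lemma from that theory.

Suppose that $\kappa_r(a)=1$. Passing to one period changes neither the consistency nor the symbol frequencies, so we assume that $N$ is the least period of $a$. By (3), all spectra are proportional. Thus there are numbers $s_k\ge0$ such that

$$|X_f(k)|^2=s_k\operatorname{Var}(f)\qquad(k\ne0) \tag{21}$$

for every scalar $f$. Call $k\ne0$ *active* if $s_k>0$. Active frequencies exist.

Write the relative frequencies as $n_i/T$, where $\gcd(n_1,n_2,n_3)=1$ and $T=n_1+n_2+n_3\ge3$. Let $f_i$ be the indicator of the $i$th symbol, and put

$$g=n_1n_2f_1+n_1(T-n_1)f_2,\qquad D=Tn_1n_2n_3.$$

We have $T^2\operatorname{Var}(f_i)=n_i(T-n_i)$ and $T^2\operatorname{Cov}(f_1,f_2)=-n_1n_2$. It follows that $\operatorname{Cov}(g,f_1)=0$ and $\operatorname{Var}(g)=D\operatorname{Var}(f_1)$. Equation (21) and its polarization give

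$$X_g(k)=\pm\sqrt{-D}\,X_{f_1}(k)\qquad(k\ne0). \tag{22}$$

The sign may depend on $k$. The identity holds for any ordering of the symbols.

*Step 1: $T$ is a prime power.* Let $p$ be a prime that ramifies in $K=\mathbb Q(\sqrt{-D})$; every quadratic field has one. If $k$ is active and has order $\nu$ in $\mathbb Z_N$, then (22) shows that $K\subseteq\mathbb Q(e^{2\pi \mathrm i/\nu})$. Only primes dividing $\nu$ ramify in this cyclotomic field, so $p\mid\nu$.

Write $N=p^eM$, with $e\ge1$ and $p\nmid M$. No nonzero multiple of $p^e$ is active. Consequently, each symbol occurs equally often in all residue classes modulo $M$. Each class has $p^e$ positions, so $p^en_i/T$ is an integer for every $i$. Hence $T\mid p^e$. Since this holds for every ramified prime and $T>1$, the prime $p$ is the only one that ramifies in $K$.

*Step 2: $p^2\nmid D$.* Suppose otherwise, and order the symbols so that $p\nmid n_1$. By (22), $X_g(k)/p$ is an algebraic integer for every $k\ne0$.

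Let $\xi=\exp(2\pi \mathrm i/p^e)$. For a residue $v$ modulo $M$, define

$$Y_v(z)=\sum_{t\equiv v\ (\mathrm{mod}\ M)}g(a_t)\,z^{\,t\bmod p^e}.$$

Fourier inversion modulo $M$ gives

$$MY_v(\xi)=\sum_{j=0}^{M-1}e^{-2\pi \mathrm ijv/M}X_g(-M-jp^e). \tag{23}$$

All frequencies on the right are nonzero modulo $N$. The ring of integers of $\mathbb Q(\xi)$ is $\mathbb Z[\xi]$, and $p\nmid M$, so $Y_v(\xi)\in p\mathbb Z[\xi]$. Therefore the cyclotomic polynomial $(z^{p^e}-1)/(z^{p^{e-1}}-1)$ divides $Y_v$ modulo $p$, and

$$(z^{p^{e-1}}-1)Y_v(z)=0\quad\text{in }\mathbb F_p[z]/(z^{p^e}-1).$$

Each exponent $0,\dots,p^e-1$ occurs exactly once in the sum defining $Y_v$. Comparing coefficients, we obtain

$$g(a_{t+N/p})\equiv g(a_t)\pmod p\quad\text{for all }t. \tag{24}$$

The values of $g$ are $n_1n_2$, $n_1(T-n_1)$ and $0$, and the second is not divisible by $p$. So some symbol has a residue that is shared by no other symbol. By (24), its indicator sequence has period $N/p$.

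Applying (21) to this indicator shows that every active frequency is a multiple of $p$. Then all three indicator sequences have period $N/p$, contrary to the minimality of $N$.

*Step 3: Conclusion.* Steps 1 and 2 give $T=p$. Thus $p\ge3$ and each $n_i<p$. A prime that divides $n_1n_2n_3$ to an odd power would be a second ramified prime, so $n_1n_2n_3$ is a square and $K=\mathbb Q(\sqrt{-p})$. Finally, $2$ does not ramify in $K$, which forces $p\equiv3\pmod4$. ■

## REFERENCES

[1] E. Coward, "Equivalence of two Fourier methods for biological sequences," *J. Math. Biol.*, vol. 36, 1997.

[2] L. Wang and D. Schonfeld, "Mapping equivalence for symbolic sequences: Theory and applications," arXiv:0906.2032, 2009.

[3] A. Rushdi, J. Tuqan, and T. Strohmer, "Map-invariant spectral analysis for the identification of DNA periodicities," *EURASIP J. Bioinform. Syst. Biol.*, article 16, 2012.

[4] J. Wang, C. Dang, and C. Yin, "A comparative study of the signal-to-noise ratios of different representations for symbolic sequences," arXiv:1310.2232, 2013.

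[5] D. S. Stoffer, D. E. Tyler, and A. J. McDougall, "Spectral analysis for categorical time series: Scaling and the spectral envelope," *Biometrika*, vol. 80, 1993.

[6] D. J. Katz and E. Moore, "Sequence pairs with lowest combined autocorrelation and crosscorrelation," arXiv:1711.02229, 2017.

[7] D. J. Katz, A. Rahman, and M. J. Ward, "Sequences with identical autocorrelation functions," arXiv:2308.07467, 2023.

[8] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[9] L. Gurvits, "Classical complexity and quantum entanglement," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[10] C. Bachoc and M. Ehler, "Tight $p$-fusion frames," arXiv:1201.1798, 2012.

[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[12] R. J. Turyn, "Character sums and difference sets," *Pacific J. Math.*, vol. 15, 1965.
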